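# Near-Optimal Continuous Policies for Reinforcement Learning Problems in Continuous Time and Space — A Sharp Count on Compact Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite discounted Markov decision process has one stationary policy that is optimal from every state, and policy iteration (PI) is built on this fact. When the environment is a system of ordinary differential equations and policies must be continuous, such a policy may not exist, even approximately. In this paper, we determine what takes its place.

We consider discounted problems on $\mathbb R^l$ with a compact convex action space, a bounded continuous reward, and locally Lipschitz dynamics of linear growth. Either the dynamics are affine and the reward is concave in the action, or the Hamiltonian has a continuous maximizer. No stability, controllability, or differentiability of value functions is assumed.

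For every compact set of initial states, every $\varepsilon>0$, and every $N$, we construct $N$ smooth stationary policies of which at most $l$ fail to be $\varepsilon$-optimal at any one state of the set. Hence $l+1$ policies suffice, with a single choice among them at time zero. More precisely, $l$ can be replaced by the integer part of the Hausdorff dimension of the set. The count is sharp: in an open set of problems, any $l$ continuous policies share an initial state from which they all earn almost nothing. We also obtain an ideal PI on $l+1$ policies that converges locally uniformly to the optimal value function. Case studies treat bang-bang control, binary rewards, and undiscounted stabilization.

## 1 Introduction

Policy iteration (PI) solves a reinforcement learning (RL) problem by repeatedly evaluating and improving one stationary policy. In a finite discounted Markov decision process, nothing is lost by keeping only one policy, since some stationary policy is optimal at all states simultaneously (Puterman, 1994).

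Lee and Sutton (2021) carried PI over to a general RL problem in continuous time and space (CTS). Their formulation needs no stabilizing policy and puts no threshold on the discount factor. A policy is a continuous map from states to actions, every finite value function (VF) is assumed to be $\mathrm C^1$, and the task is to find the best policy. Their convergence theorems are conditional, and later work has examined the regularity that the iteration needs (Tang, Tran, and Zhang, 2023; Ehring, Azmi, and Haasdonk, 2025).

A question that precedes convergence is whether the class of continuous policies contains what PI is looking for. The known answers have the following restrictions.

1. Feedback laws that are near-optimal from all states of a compact set are in general discontinuous or hybrid (Prieur and Trélat, 2006; Ancona and Bressan, 2007; Bressan and Priuli, 2008). The patchy constructions switch among a number of pieces that depends on the problem and on the accuracy.
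2. Smooth feedback laws can be near-optimal on average over the initial state. Kunisch and Vásquez-Varas (2023) prove this for undiscounted input-affine problems, under a Lyapunov condition and Hölder continuity of the optimal cost with exponent above $1/2$. Their uniform estimates need the optimal cost to be $\mathrm C^1$ or semiconvex.

In this paper, we keep smoothness, stationarity, and a guarantee at every initial state, and ask how many policies are then needed. Under Assumptions 2.1 and 2.2 below, the worst-case answer on compact subsets of $\mathbb R^l$ is exactly $l+1$. It does not depend on the discount factor and does not grow as the required accuracy increases.

### 1.1 Main Contributions

The first three contributions concern discounted problems under Assumptions 2.1 and 2.2.

1. We prove a policy improvement theorem that needs no differentiability. On a compact set, any bounded continuous solution of the Bellman inequality is dominated, up to $\varepsilon$, by the best of $l+1$ smooth stationary policies (Theorem 3.2). This applies to the optimal VF (Theorem 4.1).
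2. We show that the count is sharp for a linear system and for all nearby problems (Theorem 4.2). We also find the worst-case regret of choosing at random among $N$ policies (Corollary 4.3).
3. We give an ideal PI on $l+1$ policies that converges locally uniformly to the optimal VF (Theorem 4.5). For $\mathrm C^1$ dynamics, $l+1$ classical solutions of the Bellman inequality certify near-optimality on a compact set (Corollary 4.6).
4. For input-affine dynamics, we extend the count to binary rewards and, given a local stabilizer, to undiscounted optimal control (§5).

These are existence results. We do not bound the Lipschitz constants of the policies or the cost of computing them.

### 1.2 Organizations

The RL problem is formulated in §2. Policy improvement and the resulting PI are presented in §3, and their fundamental properties in §4. Case studies and an inverted-pendulum example follow in §§5 and 6, and §7 concludes. The Appendices contain related works (§A) and all the proofs (§B).

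### 1.3 Notations and Terminologies

We write "$\doteq$" for equality by definition.

**(Sets and vectors).** $\|\cdot\|$ is the Euclidean norm, and gradients are row vectors. For a nonempty compact $\Omega\subset\mathbb R^l$, $\dim_{\mathsf H}\Omega$ is its Hausdorff dimension and
$$d(\Omega)\doteq\lfloor\dim_{\mathsf H}\Omega\rfloor\le l .$$

**(Functions).** Smooth means $\mathrm C^\infty$. Inequalities between functions are pointwise, and $\operatorname{osc}r\doteq\sup r-\inf r$.

## 2 Preliminaries

Let $\mathcal X\doteq\mathbb R^l$ be the state space and $\mathcal U\subset\mathbb R^m$ the action space. The environment is
$$\dot X_t=f(X_t,U_t),\qquad U_t\in\mathcal U,$$
with reward $R_t=r(X_t,U_t)$, discount factor $\gamma$, and attenuation rate $\alpha\doteq-\ln\gamma$. Define
$$h(x,u,p)\doteq r(x,u)+p\,f(x,u),\qquad H(x,p)\doteq\max_{u\in\mathcal U}h(x,u,p).$$

**Assumption 2.1.** $\mathcal U$ is nonempty, compact, and convex. The dynamics $f$ is locally Lipschitz, and $\|f(x,u)\|\le C(1+\|x\|)$ for a constant $C$. The reward function $r$ is bounded and continuous, and $\gamma\in(0,1)$.

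**Assumption 2.2.** At least one of the following holds.

- **a.** For each $x$, $f(x,\cdot)$ is affine and $r(x,\cdot)$ is concave.
- **b.** There is a continuous function $u_*$ with $u_*(x,p)\in\arg\max_{u\in\mathcal U}h(x,u,p)$ for all $(x,p)$.

Both are in force unless stated otherwise. Assumption 2.2b is a standing assumption of Lee and Sutton (2021), and it allows non-affine dynamics.

### 2.1 RL Problem in Continuous Time and Space

A *policy* is a continuous map $\pi:\mathcal X\to\mathcal U$ whose closed loop $f_\pi(x)\doteq f(x,\pi(x))$ has unique forward trajectories. These then depend continuously on the initial state. Every smooth map $\mathcal X\to\mathcal U$ is a policy. We put $r_\pi(x)\doteq r(x,\pi(x))$.

Following Lee and Sutton, $\mathbb G^x_\pi[Y]$ is the value of $Y$ when $X_0=x$ and $U_t=\pi(X_t)$. We use $\mathbb G^x_U$ for a measurable action trajectory $U$, and $\mathbb G^x_u$ for a constant action $u$. With $\mathfrak R_\eta\doteq\int_0^\eta\gamma^tR_t\,dt$, the VF of $\pi$ and the optimal VF are
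$$v_\pi(x)\doteq\mathbb G_\pi^x[\mathfrak R_\infty],\qquad v_*(x)\doteq\sup_U\mathbb G_U^x[\mathfrak R_\infty].$$
Both are bounded and continuous, and neither need be differentiable. The benchmark $v_*$ is taken over all measurable action trajectories.

### 2.2 Bellman Inequality

For a bounded continuous $w$, let
$$\mathcal S_\eta w(x)\doteq\sup_U\mathbb G^x_U\big[\mathfrak R_\eta+\gamma^\eta w(X_\eta)\big].$$
These operators are monotone. Dynamic programming gives $\mathcal S_{\eta+\eta'}=\mathcal S_\eta\mathcal S_{\eta'}$ and $\mathcal S_\eta v_*=v_*$ (Bardi and Capuzzo-Dolcetta, 1997, Chapter III).

**Definition 2.3.** A *subsolution* is a bounded continuous function $w$ such that $w\le\mathcal S_\eta w$ for all $\eta>0$.

**Lemma 2.4.** The function $v_*$, every $v_\pi$, and every finite maximum of subsolutions are subsolutions. If $w$ is a subsolution, $\varphi\in\mathrm C^1$, $w\le\varphi$, and $w(y)=\varphi(y)$, then
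$$\alpha\,w(y)\le H(y,\nabla\varphi(y)).$$

## 3 Policy Improvement and Iteration

### 3.1 Policy Improvement

The classical improvement lemma starts from a $\mathrm C^1$ subsolution $w$ and shows that a greedy policy has VF at least $w$ (Lee and Sutton, 2021, §2.3). When $w$ is only continuous, several policies may be needed.

**Definition 3.1.** Policies $\pi_1,\dots,\pi_N$ *attain $w$ on $\Omega$ with defect $d$* if, for each $x\in\Omega$, the inequality $v_{\pi_n}(x)\ge w(x)$ fails for at most $d$ indices $n$.

For $N=d+1$, this says that $\max_nv_{\pi_n}\ge w$ on $\Omega$.

**Theorem 3.2 (Policy Improvement).** *Let Assumptions 2.1 and 2.2 hold. For every subsolution $w$, nonempty compact $\Omega\subset\mathcal X$, $\varepsilon>0$, and $N\in\mathbb N$, there exist $N$ smooth policies that attain $w-\varepsilon$ on $\Omega$ with defect $d(\Omega)$.*

The proof (§B.2) has four parts.

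1. We replace $w$ by a maximum of finitely many quadratics and act soft-greedily with respect to the largest one.
2. We tilt the quadratics so that the soft Hamiltonian rises by a fixed amount whenever a trajectory passes from one piece to the next. This excludes sliding and bounds the number of switches in finite time, even for recurrent trajectories.
3. Smoothing the switches can harm a trajectory only if it starts on a switching surface, meets one tangentially, or meets a corner. Each event imposes one more equation than it has free times. After independent perturbations of the surfaces, no state of $\Omega$ suffers such an event for $d(\Omega)+1$ policies.
4. We smooth the switches and convert mixtures of actions into single actions.

**Remark 3.3.** Assumption 2.2 cannot simply be dropped. Take $\dot X_t=U_t\in[-1,1]$ and $r=u^2-\min\{x^2,1\}$. Fast switching gives $v_*(0)=1/\alpha$. Under a policy, the trajectory from $0$ is monotone, so $|X_t|\ge\int_0^1U_s^2\,ds$ for all $t\ge1$. Hence $v_\pi(0)$ is bounded away from $1/\alpha$, uniformly in $\pi$.

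### 3.2 Ensemble Policy Iteration

Fix a horizon $\eta>0$ and define the greedy action value
$$\mathcal Qw(x)\doteq\max_{u\in\mathcal U,\ 0\le t\le\eta}\mathbb G^x_u\big[\mathfrak R_t+\gamma^tw(X_t)\big].$$

> **Algorithm 1: Ensemble Policy Iteration**
>
> **Initialize:** any policies $\pi_{0,1},\dots,\pi_{0,l+1}$ and positive tolerances $\varepsilon_i\to0$.
>
> **For** $i=1,2,\dots$:
>
> 1. **Policy Evaluation:** for each $n$, find the bounded solution $v_{i,n}$ of
> $$v(x)=\mathbb G^x_{\pi_{i-1,n}}\big[\mathfrak R_\eta+\gamma^\eta v(X_\eta)\big]\qquad\forall x\in\mathcal X,$$
> and set $w_i\doteq\max_nv_{i,n}$.
> 2. **Policy Improvement:** find smooth policies $\pi_{i,1},\dots,\pi_{i,l+1}$ such that
> $$\max_nv_{\pi_{i,n}}(x)\ge\mathcal Qw_i(x)-\varepsilon_i\qquad\text{whenever }\|x\|\le i.$$

The evaluation step is that of integral PI. Since $\gamma^\eta<1$, its unique bounded solution is $v_{\pi_{i-1,n}}$. The scheme is ideal: Theorem 3.2 will show that the improvement step is always feasible, but gives no efficient way to perform it.

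## 4 Fundamental Properties

### 4.1 Near-Optimality

Taking $w=v_*$ in Theorem 3.2 gives the main result.

**Theorem 4.1 (Near-Optimality).** *Let Assumptions 2.1 and 2.2 hold. For every nonempty compact $\Omega\subset\mathcal X$, $\varepsilon>0$, and $N\in\mathbb N$, there exist $N$ smooth policies that attain $v_*-\varepsilon$ on $\Omega$ with defect $d(\Omega)$. In particular, there are smooth policies $\pi_1,\dots,\pi_{l+1}$ such that*
$$v_*(x)-\varepsilon\le\max_{1\le n\le l+1}v_{\pi_n}(x)\le v_*(x)\qquad\forall x\in\Omega.$$

The agent compares $l+1$ values at time zero and then follows one smooth feedback law forever. It needs no clock and never switches.

### 4.2 Sharpness

Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(s)=0$ for $|s|\le2$ and $\chi(s)=1$ for $|s|\ge3$. Let $\mathcal U=[-1,1]^l$, $\lambda>0$, and $\varepsilon_0\ge0$. Consider the problems such that, for all $x$, $u$, and $k$,
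$$|f_k(x,u)-\lambda(x_k+u_k)|\le\frac\lambda2,\qquad\Big|r(x,u)-\prod_{j=1}^l\chi(x_j)\Big|\le\varepsilon_0.\tag{1}$$
For $\varepsilon_0>0$, they form a uniform neighborhood of the *linear problem* $f=\lambda(x+u)$, $r=\prod_j\chi(x_j)$, which satisfies Assumptions 2.1 and 2.2a.

**Theorem 4.2 (Sharpness).** *Let Assumption 2.1 and (1) hold, and let $1\le d\le l$. For any $d$ policies $\pi_1,\dots,\pi_d$, there is a state $x$ in $\Omega_d\doteq[-2,2]^d\times\{0\}^{l-d}$ such that*
$$\max_n\alpha\,v_{\pi_n}(x)\le\varepsilon_0,\qquad\text{whereas}\qquad\alpha\,v_*(x)\ge7^{-\alpha/\lambda}-\varepsilon_0.$$

For large $\lambda$ and small $\varepsilon_0$, the regret of $d$ policies is almost the whole range of possible values. Under Assumption 2.2, that of $d+1$ policies can be made arbitrarily small.

Theorem 4.1 for singletons gives $\sup_\pi v_\pi=v_*$. Hence the linear problem has no best continuous policy.

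**Corollary 4.3 (Random Selection).** *Let $N\ge d\doteq d(\Omega)$. If one of the $N$ policies in Theorem 4.1 is drawn uniformly at time zero, then the expected regret at every $x\in\Omega$ is at most*
$$\varepsilon+\frac dN\cdot\frac{\operatorname{osc}r}\alpha.$$
*For the linear problem on $\Omega_d$, every distribution on $N$ policies has expected regret at least $7^{-\alpha/\lambda}\cdot\frac dN\cdot\frac{\operatorname{osc}r}\alpha$ at some state.*

Letting $\lambda\to\infty$ shows that the constant in the upper bound is exact.

**Remark 4.4.** Hausdorff dimension cannot be replaced by topological dimension. Add a coordinate $s$ with $\dot s=1$ to the linear problem. Multiply $\lambda(x+u)$ by a smooth nondecreasing factor that is $0$ for $s\le1$ and $1$ for $s\ge2$. Let $\Omega=\{(g(s),s)\}$, where $s$ ranges over the Cantor set in $[0,1]$ and $g$ maps it continuously onto $[-2,2]^l$.

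Then $\Omega$ has topological dimension zero, and a locally constant choice of open-loop controls is near-optimal on it. However, the trajectories from $\Omega$ pass through every point of $[-2,2]^l\times\{1\}$. The proof of Theorem 4.2 therefore shows that any $l$ stationary policies all earn zero from some point of $\Omega$.

### 4.3 Convergence and Classical Certificates

**Theorem 4.5 (Convergence).** *Under Assumptions 2.1 and 2.2, every improvement step of Algorithm 1 is feasible. For any initial policies and any feasible choices, $w_i\to v_*$ locally uniformly.*

By Theorem 4.2, no method that keeps only $l$ continuous policies has this guarantee.

The $\mathrm C^1$ theory of PI certifies a policy through the differential Bellman inequality. Such certificates can be found even when $v_*$ is not differentiable.

**Corollary 4.6 (Classical Certificates).** *In the setting of Theorem 4.1, suppose that $f$ extends to a $\mathrm C^1$ function on $\mathcal X\times\mathbb R^m$. Then there exist $d(\Omega)+1$ bounded $\mathrm C^1$ functions $W_n$ such that*
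$$\alpha W_n(x)\le H(x,\nabla W_n(x))\ \text{ on }\mathcal X,\qquad v_*-\varepsilon\le\max_nW_n\le v_*\ \text{ on }\Omega.$$
*For the linear problem on $\Omega_d$ and small $\varepsilon$, no $d$ such functions exist.*

## 5 Case Studies

In this section, $f$ and $\mathcal U$ are as in Assumption 2.1 and $f(x,\cdot)$ is affine. The conditions on the reward are stated in each case.

### 5.1 Bang-bang Control and Binary Reward

If $r$ is bounded, continuous, and independent of the action, then a continuous maximizer $u_*$ typically does not exist. Assumption 2.2a nevertheless holds, so Theorems 3.2, 4.1, and 4.5 apply to discounted bang-bang problems.

With a binary reward, $v_*$ may be discontinuous, and the result takes the following form.

**Corollary 5.1.** *Let $\gamma\in(0,1)$, and let $r$ be the indicator function of an open set of states. Let $\Omega$ be nonempty and compact, and let $w$ be continuous with $w<v_*$ on $\Omega$. Then, for every $N$, there exist $N$ smooth policies that attain $w$ on $\Omega$ with defect $d(\Omega)$.*

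### 5.2 Nonlinear Optimal Control

Let $\gamma=1$. Let the cost $c\doteq-r\ge0$ be continuous, convex in $u$, and possibly unbounded. Write $J_\pi\doteq-v_\pi$ and $J_*\doteq-v_*$.

**Theorem 5.2.** *Suppose that*

1. *$\inf\{c(x,u):\|x\|\ge s,\ u\in\mathcal U\}>0$ for every $s>0$;*
2. *a smooth policy $\pi_{\mathsf{loc}}$ makes the origin locally asymptotically stable, and $J_{\pi_{\mathsf{loc}}}(x)\to0$ as $x\to0$;*
3. *$J_*$ is bounded on the nonempty compact set $\Omega$.*

*Then, for every $\varepsilon>0$ and $N\in\mathbb N$, there exist $N$ smooth policies that equal $\pi_{\mathsf{loc}}$ near the origin and have the following property. From each $x\in\Omega$, all but at most $d(\Omega)$ of them drive the state to the origin at cost at most $J_*(x)+\varepsilon$.*

Thus the basins of attraction of $l+1$ smooth feedback laws cover $\Omega$, with near-optimal cost. This holds even if no single continuous feedback law has all of $\Omega$ in its basin.

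## 6 Inverted-Pendulum Example

Lee and Sutton (2021, §6) simulate the pendulum
$$\ddot\vartheta_t=-0.01\dot\vartheta_t+9.8\sin\vartheta_t-U_t\cos\vartheta_t,\qquad|U_t|\le5,$$
with $\gamma=0.1$ on $\Omega=[-\pi,\pi]\times[-6,6]$. The reward $\cos\vartheta$ satisfies Assumptions 2.1 and 2.2a, with or without their convex action penalty.

By Theorem 4.1, three smooth policies suffice on $\Omega$ for any accuracy. Two suffice for all initial states at rest, and one suffices for any finite grid of initial states. We do not claim that three are necessary for this particular system.

The statement about finite grids holds for every problem under our assumptions. The obstruction in Theorem 4.2 therefore disappears when a policy is optimized over any fixed finite set of initial states.

## 7 Conclusions

For discounted RL problems in CTS under Assumptions 2.1 and 2.2, we proved that $l+1$ smooth stationary policies suffice for uniform near-optimality on a compact set, and that $l$ continuous policies may fail almost completely. The proof gives a policy improvement theorem without differentiability, and hence an ideal PI that converges to the optimal VF. Quantitative bounds on the policies, and an improvement step that can be computed from data, remain open.

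---

# Appendices

## A Highlights and Related Works

**Discontinuous feedback.** Building feedback from a quadratic convolution of a nonsmooth function is the method of Clarke et al. (1997). The closest construction to ours is that of Ancona and Bressan (2007) and Bressan and Priuli (2008), who approximate the optimal cost by a minimum of finitely many quadratics. Lemma B.1 starts from their idea.

Their patches are globally ordered, and trajectories move up the order towards a terminal state. A discounted trajectory may return to the same region indefinitely, so we use a local order instead (Lemma B.2). The tilting that makes this order strict is in the spirit of the jiggling of Thurston (1974).

**Smooth feedback.** Besides Kunisch and Vásquez-Varas (2023), Pradhan and Yüksel (2024) prove near-optimality of a single smooth policy, for nondegenerate diffusions. Topological obstructions to one continuous feedback law in deterministic systems are classical (Sontag, 1999). Theorem 4.2 is a simultaneous version for several policies. Tang and Hauser (2019) use mixtures of experts in practice to handle discontinuous optimal controls. To our knowledge, no accuracy-independent bound on the number of smooth stationary policies was known.

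**Dimension bounds.** Bounds of the form "dimension plus one" are familiar for open-loop motion planners (Farber, 2003), where they follow from covering dimension. Paths planned for different initial states may cross with different controls, which a stationary policy cannot do. Remark 4.4 shows that the covering-dimension bound is false for stationary policies.

Lemma B.3 is instead a parametric transversality argument. Bernard and Contreras (2008) use a related count to bound the number of ergodic minimizing measures in generic families of Lagrangians.

**Policy iteration.** Algorithm 1 combines integral policy evaluation, the maximum over several VFs used by Barreto et al. (2017), and a lookahead step as in Efroni et al. (2018). The new ingredient is Theorem 3.2, which returns the iteration to $l+1$ smooth policies at every step.

## B Proofs

### B.1 Proofs in §2 Preliminaries

**Proof of Lemma 2.4.** We have $v_*=\mathcal S_\eta v_*$ and
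$$v_\pi(x)=\mathbb G^x_\pi[\mathfrak R_\eta+\gamma^\eta v_\pi(X_\eta)]\le\mathcal S_\eta v_\pi(x).$$
The statement on maxima follows from monotonicity of $\mathcal S_\eta$.

For the last statement, $\varphi(y)\le\mathcal S_\eta w(y)$ and $w\le\varphi$ give
$$0\le\sup_U\mathbb G^y_U\Big[\int_0^\eta\gamma^t\big(h(X_t,U_t,\nabla\varphi(X_t))-\alpha\varphi(X_t)\big)\,dt\Big].$$
Bound $h$ by $H$, divide by $\eta$, and let $\eta\to0$. ∎

### B.2 Proofs in §3 Policy Improvement and Iteration

Fix $w$, $\Omega$, $\varepsilon$, and $N$, and put $d\doteq d(\Omega)$. It suffices to prove Theorem 3.2 with $(5+4/\alpha)\varepsilon$ in place of $\varepsilon$. Choose $T>0$ such that
$$\gamma^T\big(\sup|w|+\sup|r|/\alpha\big)\le\varepsilon.\tag{2}$$

Let $\mu(x)\doteq\max_u\|f(x,u)\|$. By linear growth, some closed ball $K$ contains every absolutely continuous curve on $[0,T]$ that starts in $\Omega$ and satisfies $\|\dot X_t\|\le\mu(X_t)$.

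Let $L>0$ be a Lipschitz constant of all $f(\cdot,u)$ on the $1$-neighborhood of $K$. Then $\mu$ is $L$-Lipschitz on $K$, so Grönwall's inequality gives, along these curves,
$$e^{-LT}\mu(X_0)\le\mu(X_t)\le e^{LT}\mu(X_0).\tag{3}$$

For a finite family $\psi=(\psi_j)$ of functions, we call $j$ *active* at $x$ if $\psi_j(x)=\max_k\psi_k(x)$.

#### Piecewise quadratic approximation

**Lemma B.1.** *There is $P>0$ with the following property. For every $\mu_0>0$, there exist a finite family $\phi=(\phi_j)$ of quadratic polynomials and a finite set $\mathcal A_0\subset\mathcal U$ such that:*

- **a.** *if $j$ is active at $x\in K$, then*
$$|\phi_j(x)-w(x)|<\varepsilon,\qquad\|\nabla\phi_j(x)\|<P,\qquad H(x,\nabla\phi_j(x))>\alpha\phi_j(x)-\varepsilon;$$
- **b.** *if $j\ne k$ are active at $x\in K$ and $\mu(x)\ge\mu_0$, then $\nabla(\phi_k-\phi_j)(x)\,f(x,u)\ne0$ for some $u\in\mathcal A_0$.*

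**Proof.** *Step 1: sup-convolution.* For $\delta>0$, let
$$V(x)\doteq\max_y\Big[w(y)-\frac{\|x-y\|^2}{2\delta}\Big].$$
Let $y_x$ be a maximizer, and put $p_x\doteq(y_x-x)^{\mathsf T}/\delta$. We have $\|x-y_x\|^2\le2\delta\,(w(y_x)-w(x))$. As $\delta\to0$, boundedness of $w$ gives $y_x\to x$, and then continuity gives $\|x-y_x\|^2/\delta\to0$. Both limits are uniform on $K$.

Lemma 2.4 with $\varphi(y)=V(x)+\|x-y\|^2/(2\delta)$ gives $\alpha w(y_x)\le H(y_x,p_x)$. For small $\delta$,
$$|H(y_x,p_x)-H(x,p_x)|\le\max_u|r(y_x,u)-r(x,u)|+L\|x-y_x\|^2/\delta.$$
Hence we can fix $\delta$ such that
$$|V(x)-w(x)|<\varepsilon/2,\qquad H(x,p_x)>\alpha V(x)-\varepsilon/2\qquad\forall x\in K.\tag{4}$$

Put $P_0\doteq\sup_K\|p_x\|<\infty$ and $P\doteq P_0+1$. Using $y_x$ as a competitor at $x'$ gives
$$V(x')\ge V(x)+p_x(x'-x)-\frac{\|x'-x\|^2}{2\delta}\qquad\forall x,x'\in K.\tag{5}$$
In particular, $V$ is continuous on $K$.

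*Step 2: the pieces.* Let $\kappa\in(0,1)$ and $0<\rho\le\kappa\delta/2$. Let $x_1,x_2,\dots$ be a maximal subset of $K$ with mutual distances at least $\rho$. For row vectors $\xi_j$ with $\|\xi_j\|\le\kappa$, define
$$\phi_j(x)\doteq V(x_j)+(p_{x_j}+\xi_j)(x-x_j)-\frac\kappa{2\rho}\|x-x_j\|^2.$$
Let $x\in K$ and $s\doteq\|x-x_j\|/\rho$. Applying (5) in both directions gives
$$\phi_j(x)\le V(x)+\kappa\rho\,(s-s^2/4),\qquad\text{and}\qquad\phi_j(x)\ge V(x)-2P\rho\ \text{ if }s\le1.$$
By maximality, some index has $s\le1$. Hence every active $j$ satisfies $\kappa(s^2/4-s)\le2P$. With $\Lambda\doteq4+2\sqrt{2P/\kappa}$, it follows that
$$\|x-x_j\|\le\Lambda\rho,\qquad|\phi_j(x)-V(x)|\le2P\rho,\qquad\|\nabla\phi_j(x)-p_{x_j}\|\le\kappa(1+\Lambda).\tag{6}$$

Since $\kappa(1+\Lambda)\to0$ as $\kappa\to0$, we can fix $\kappa$ with
$$\kappa(1+\Lambda)<1\qquad\text{and}\qquad\kappa(1+\Lambda)\max_K\mu<\varepsilon/4.$$
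The function $H(x,\cdot)$ is $\mu(x)$-Lipschitz, and $H$ and $V$ are uniformly continuous on the compact sets involved. Thus (4) at $x_j$ and (6) imply part a for all small $\rho$, whatever the $\xi_j$.

*Step 3: tilting.* Call $j$ and $k$ neighbors if $\|x_j-x_k\|\le2\Lambda\rho$. Comparing volumes shows that each index has at most $D\doteq(4\Lambda+1)^l$ neighbors. This bound does not depend on $\rho$.

The difference $q_{jk}\doteq\nabla(\phi_k-\phi_j)$ is constant in $x$. It equals $\xi_k-\xi_j$ plus a vector that does not depend on the $\xi$'s.

Choose $u_k\in\mathcal U$ and a unit vector $e_k$ with $f(x_k,u_k)=\mu(x_k)e_k$, and let $\mathcal A_0$ consist of the $u_k$. For $k=1,2,\dots$ in turn, choose $\xi_k\in[-\kappa,\kappa]\,e_k^{\mathsf T}$ such that
$$|q_{jk}e_k|\ge\frac\kappa{2D}\qquad\text{for all neighbors }j<k.$$
This is possible because each neighbor excludes an interval of length $\kappa/D$ from an interval of length $2\kappa$.

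Suppose that $j<k$ are active at $x\in K$ and $\mu(x)\ge\mu_0$. By (6), they are neighbors and $\|q_{jk}\|\le2P$. Therefore
$$|q_{jk}f(x,u_k)|\ge(\mu_0-L\Lambda\rho)\frac\kappa{2D}-2PL\Lambda\rho,$$
which is positive for small $\rho$. This proves part b. ∎

We apply Lemma B.1 with $\mu_0\doteq\varepsilon e^{-2LT}/P$ and put $K_0\doteq\{x\in K:\mu(x)\ge\mu_0\}$. Call $x\in\Omega$ *fast* if $\mu(x)\ge\mu_0e^{LT}$, and *slow* otherwise. By (3), on $[0,T]$,
$$\text{curves from fast states stay in }K_0,\quad\text{and curves from slow states satisfy }P\mu(X_t)\le\varepsilon.\tag{7}$$

#### Ordered switching

A *mixed policy* $\nu$ is a smooth map from $\mathcal X$ to the probability vectors on a finite set $\mathcal A\subset\mathcal U$. Its dynamics and reward are
$$f_\nu(x)\doteq\sum_{u\in\mathcal A}\nu(u|x)f(x,u),\qquad r_\nu(x)\doteq\sum_{u\in\mathcal A}\nu(u|x)r(x,u),$$
and its VF is denoted by $v_\nu$. The field $f_\nu$ is locally Lipschitz and satisfies $\|f_\nu\|\le\mu$.

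**Lemma B.2.** *There exist mixed policies $\nu_j$ on a common set $\mathcal A$, smooth functions $g_j$, and $\zeta>0$ with the following property. Write $b_j\doteq f_{\nu_j}$ and $r_j\doteq r_{\nu_j}$. For every family $\psi$ of polynomials sufficiently close to $\phi$ in $\mathrm C^1(K)$:*

- **a.** *if $j$ is $\psi$-active at $x\in K$, then at $x$,*
$$|\psi_j-w|<\varepsilon,\qquad\|\nabla\psi_j\|<P,\qquad r_j+\nabla\psi_j\,b_j>\alpha\psi_j-2\varepsilon;$$
- **b.** *if $j\ne k$ are $\psi$-active at $x\in K_0$ and $q\doteq\nabla(\psi_k-\psi_j)(x)$, then*
$$q\,b_j(x)\ge0\quad\Longrightarrow\quad q\,b_k(x)>0\ \text{ and }\ g_k(x)>g_j(x)+\zeta.$$

**Proof.** Choose a finite $\mathcal A\supset\mathcal A_0$ such that $\max_{u\in\mathcal A}h(x,u,p)\ge H(x,p)-\varepsilon/2$ for $x\in K$ and $\|p\|\le P$. Choose $\tau>0$ with $\tau\ln|\mathcal A|\le\varepsilon/2$, and define
$$H_\tau(x,p)\doteq\tau\ln\sum_{u\in\mathcal A}e^{h(x,u,p)/\tau}.$$
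For the moment, let
$$g_j(x)\doteq H_\tau(x,\nabla\phi_j(x)),\qquad\nu_j(u|x)\doteq\exp\frac{h(x,u,\nabla\phi_j(x))-g_j(x)}\tau.$$
These functions are continuous. Where $j$ is $\phi$-active in $K$,
$$r_j+\nabla\phi_j\,b_j=g_j+\tau\sum_u\nu_j(u|x)\ln\nu_j(u|x)\ge H(x,\nabla\phi_j)-\varepsilon.$$
With Lemma B.1a, this proves part a for $\psi=\phi$.

Let $j\ne k$ be $\phi$-active at $x\in K_0$. Put $q\doteq\nabla(\phi_k-\phi_j)(x)$ and $G(s)\doteq H_\tau(x,\nabla\phi_j(x)+sq)$. Then
$$G'(0)=q\,b_j(x),\qquad G'(1)=q\,b_k(x),\qquad G(1)-G(0)=g_k(x)-g_j(x).$$
Moreover, $\tau G''(s)$ is the variance of the numbers $qf(x,u)$, $u\in\mathcal A$, under strictly positive weights.

If these numbers are not all equal, then $G$ is strictly convex. If they are all equal, then $G$ is affine, with nonzero slope by Lemma B.1b. In either case, $G'(0)\ge0$ implies $G'(1)>0$ and $G(1)>G(0)$. Equivalently,
$$\max\big\{-q\,b_j,\ \min\{q\,b_k,\ g_k-g_j\}\big\}>0.\tag{8}$$

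There are finitely many pairs $(j,k)$, and each is active on a compact subset of $K_0$. Hence the left side of (8) exceeds $2\zeta$ on these sets, for some $\zeta>0$. The inequalities in part a also hold with a uniform margin.

As $\psi\to\phi$ uniformly, the sets where given indices are $\psi$-active lie in arbitrarily small neighborhoods of the corresponding sets for $\phi$. Therefore part a remains true, and the left side of (8) remains above $\zeta$, after we mollify $\nu_j$ and $g_j$ slightly and replace $\phi$ by any sufficiently close $\psi$. Mollification preserves probability vectors, and the bound on (8) gives part b. ∎

From now on, the fields $b_j$ are fixed. Only the family $\psi$, which determines the switching surfaces, will vary.

**Runs.** Let $\psi$ be as in Lemma B.2, and let $x$ be fast. If two indices are active at $x$, we call $x$ *singular* for $\psi$.

Otherwise, the *run* from $x$ follows $\dot X=b_j(X)$, with $j$ the active index, until another index first becomes active, at a point $z$. The index $j$ is still active at $z$, and every other active $k$ satisfies $\nabla(\psi_k-\psi_j)(z)\,b_j(z)\ge0$. There are three cases.

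1. *Corner:* at least two other indices are active at $z$.
2. *Tangency:* exactly one other index $k$ is active, and $\nabla(\psi_k-\psi_j)(z)\,b_j(z)=0$.
3. *Crossing:* exactly one other index $k$ is active, and $\nabla(\psi_k-\psi_j)(z)\,b_j(z)>0$.

At a corner or a tangency, the run stops and we call $x$ singular.

At a crossing, (7) and Lemma B.2b give $\nabla(\psi_k-\psi_j)(z)\,b_k(z)>0$. The run continues along $b_k$, and $k$ is the only active index immediately afterwards. We repeat this procedure up to time $T$. If no corner or tangency occurs in $[0,T]$, we call $x$ *regular* for $\psi$.

Along a run with current index $j$, the quantity $g_j(X_t)$ rises by more than $\zeta$ at each crossing and changes at a bounded rate in between. Hence the number of crossings is at most a fixed integer
$$M\ge\zeta^{-1}\Big(2\max_{j,K}|g_j|+T\max_{j,K}|\nabla g_j\,b_j|\Big),$$
which depends on neither $x$ nor $\psi$. In particular, every fast state is either regular or singular.

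#### General position

Consider the finite-dimensional space of families $\theta=(\theta_j)$ of polynomials of degree at most $2M+1$. Let $\Theta$ be an open ball about $0$ in this space, so small that Lemma B.2 applies to $\phi+\theta$ for all $\theta\in\Theta$.

**Lemma B.3.** *For almost every $(\theta^1,\dots,\theta^N)\in\Theta^N$, each fast state is singular for at most $d$ of the families $\phi+\theta^n$.*

**Proof.** There is nothing to prove if $N\le d$. By Fubini's theorem and a finite union over sets of indices, it suffices to treat $N=d+1$.

*Step 1: equations.* The *itinerary* of a singular run records its successive indices $j_0,\dots,j_s$, where $s\le M$. It also records the type of the final event and the further index $k$, or two further indices $k,k'$, active there. There are finitely many itineraries.

Fix one. Given $x\in\mathcal X$ and durations $(t_0,\dots,t_s)\in\mathbb R^{s+1}$, put $z_0\doteq x$. Let $z_{i+1}$ be reached from $z_i$ by following $b_{j_i}$ for time $t_i$. These points are locally Lipschitz functions of $x$ and the durations, and they do not depend on $\theta$.

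Write $\psi=\phi+\theta$, $z\doteq z_{s+1}$, and $j\doteq j_s$. A singular run with this itinerary satisfies
$$(\psi_{j_i}-\psi_{j_{i-1}})(z_i)=0\quad(1\le i\le s),\qquad(\psi_k-\psi_j)(z)=0,$$
together with the equation for its type:
$$(\psi_{k'}-\psi_j)(z)=0\qquad\text{or}\qquad\nabla(\psi_k-\psi_j)(z)\,b_j(z)=0.$$
These are $s+2$ equations involving $s+1$ durations.

A state that is singular at time zero satisfies one equation $(\psi_k-\psi_j)(x)=0$ involving no duration. We count each such pair $(j,k)$ as an itinerary too. In all cases, the equations are affine in $\theta$, with coefficients that are locally Lipschitz in $x$ and the durations.

*Step 2: independence.* We claim that, at the data of an actual singular run, the linear parts of these equations in $\theta$ are independent. This is clear for a singularity at time zero.

Otherwise, we first show that $z_1,\dots,z_{s+1}$ are distinct. At a crossing point, exactly two indices are active, and both fields cross the surface transversally in the same direction. A run that returns to this point must therefore arrive with the same index as before and cross again. It would then be periodic and would never reach a corner or a tangency.

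Also, $b_j(z)\ne0$, because the run reaches $z$ from a different point along the locally Lipschitz field $b_j$.

The values and gradients of a polynomial of degree at most $2M+1$ can be prescribed freely at $s+1\le M+1$ distinct points. To do so, use sums of affine multiples of the products $\prod_{i'\ne i}\|\cdot-z_{i'}\|^2$. Applying this to each $\theta_j$ shows that the linear parts of the equations can take arbitrary values. This proves the claim.

*Step 3: counting.* Suppose that one fast state $x$ is singular for all $d+1$ components of $\boldsymbol\theta\in\Theta^{d+1}\subset\mathbb R^E$, where $E\doteq(d+1)\dim\Theta$. Fix the $d+1$ itineraries, and let $a$ be their total number of durations.

Stacking their equations gives a system
$$A(x,\mathbf t)\,\boldsymbol\theta=y(x,\mathbf t),\qquad(x,\mathbf t)\in\Omega\times\mathbb R^a,$$
of $a+d+1$ equations with locally Lipschitz coefficients. The matrix $A(x,\mathbf t)$ is block diagonal, so it has full row rank by Step 2.

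On the open set where a given maximal minor of $A$ is nonzero, Cramer's rule expresses $\boldsymbol\theta$ as a locally Lipschitz function of $(x,\mathbf t)$ and of the remaining $E-a-d-1$ coordinates of $\boldsymbol\theta$. Hence all exceptional $\boldsymbol\theta$ lie in finitely many locally Lipschitz images of subsets of $\Omega\times\mathbb R^{E-d-1}$.

Locally Lipschitz maps do not increase Hausdorff dimension, and a product with $\mathbb R^k$ increases it by at most $k$. The exceptional set therefore has dimension at most
$$\dim_{\mathsf H}\Omega+E-d-1<E,$$
so it is Lebesgue null. ∎

#### Smoothing

For $\psi$ as in Lemma B.2 and $\beta>0$, define the mixed policy
$$\nu^{\psi,\beta}\doteq\sum_j\omega_j^\beta\,\nu_j,\qquad\omega_j^\beta\doteq\frac{e^{\beta\psi_j}}{\sum_ke^{\beta\psi_k}},$$
and let $v^{\psi,\beta}$ be its VF.

**Lemma B.4.** *Let $x\in\Omega$ be slow, or regular for $\psi$. If $x^i\to x$ in $\Omega$ and $\beta_i\to\infty$, then*
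$$\liminf_iv^{\psi,\beta_i}(x^i)\ge w(x)-(3+4/\alpha)\varepsilon.$$

**Proof.** Let $X^i$ be the trajectory of $\nu^{\psi,\beta_i}$ from $x^i$. Pass to a subsequence that attains the lower limit. Pass to a further subsequence along which $X^i\to Y$ uniformly on $[0,T]$ and $\omega_j^{\beta_i}(X^i_t)\to\bar\omega_j(t)$ weakly-$*$ in $L^\infty(0,T)$.

If $j$ is inactive at $Y_t$, then $\omega_j^{\beta_i}(X^i_t)\to0$. Hence, for almost every $t$, $\bar\omega(t)$ is a probability vector supported on the indices active at $Y_t$, and
$$\dot Y_t=\sum_j\bar\omega_j(t)\,b_j(Y_t).$$
The discounted rewards on $[0,T]$ converge to $\int_0^T\gamma^t\bar R_t\,dt$, where $\bar R_t\doteq\sum_j\bar\omega_j(t)r_j(Y_t)$.

Let $\Psi\doteq\max_j\psi_j$. For almost every $t$, we have $\frac d{dt}\Psi(Y_t)=\nabla\psi_j(Y_t)\dot Y_t$ for each active $j$, because $\Psi(Y)-\psi_j(Y)$ has a minimum at $t$. We claim that
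$$\bar R_t+\frac d{dt}\Psi(Y_t)\ge\alpha\Psi(Y_t)-4\varepsilon\qquad\text{for almost every }t\in[0,T].\tag{9}$$

Suppose that $x$ is slow. By (7), both $|\frac d{dt}\Psi(Y_t)|$ and $|\nabla\psi_j\,b_j|(Y_t)$ are at most $\varepsilon$ for active $j$. Then (9) follows from Lemma B.2a.

Suppose that $x$ is regular. We show that $Y$ is the run from $x$. Assume that they agree up to a time $t<T$.

- If only $j$ is active at $Y_t$, then $Y$ solves $\dot Y=b_j(Y)$ near $t$.
- If $t$ is a crossing time from $j$ to $k$, then only $j$ and $k$ can be active near $Y_t$. There, $\psi_k-\psi_j$ increases strictly along both fields, hence along $Y$. So $Y$ solves $\dot Y=b_k(Y)$ just after $t$.

In both cases, uniqueness for locally Lipschitz fields extends the agreement beyond $t$. Thus $Y$ is the run, and exactly one index is active at all but finitely many times. Lemma B.2a again gives (9).

Multiplying (9) by $\gamma^t$ and integrating yields
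$$\int_0^T\gamma^t\bar R_t\,dt\ge\Psi(x)-\gamma^T\Psi(Y_T)-4\varepsilon/\alpha.$$
We have $|\Psi-w|<\varepsilon$ on $K$, and the reward after time $T$ is at least $-\gamma^T\sup|r|/\alpha$. Now (2) completes the proof. ∎

**Lemma B.5.** *For every mixed policy $\nu$, there is a smooth policy $\pi$ with $v_\pi\ge v_\nu-\varepsilon$ on $\Omega$.*

**Proof.** Under Assumption 2.2a, take $\pi(x)\doteq\sum_u\nu(u|x)\,u$. Then $f_\pi=f_\nu$ and $r_\pi\ge r_\nu$.

Under Assumption 2.2b, the convex function $H(x,\cdot)$ has the continuous subgradient $p\mapsto f(x,u_*(x,p))$. It is therefore differentiable, with this gradient. For $\sigma>0$, let $p_\sigma(x)$ be the unique minimizer of
$$p\mapsto H(x,p)-p\,f_\nu(x)+\tfrac\sigma2\|p\|^2.$$
Since $H(x,p)-p\,f_\nu(x)\ge r_\nu(x)$, comparison with $p=0$ gives $\sigma\|p_\sigma\|^2\le4\sup|r|$. Boundedness and uniqueness imply that $p_\sigma$ is continuous.

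Put $\pi_\sigma(x)\doteq u_*(x,p_\sigma(x))$. The first-order condition gives
$$f_{\pi_\sigma}=f_\nu-\sigma p_\sigma^{\mathsf T},\qquad r_{\pi_\sigma}=H(\cdot,p_\sigma)-p_\sigma f_\nu+\sigma\|p_\sigma\|^2\ge r_\nu.$$
Here $\sigma p_\sigma\to0$ uniformly as $\sigma\to0$.

Mollifying $\pi_\sigma$ keeps its values in the convex set $\mathcal U$. We thus obtain smooth policies $\pi$ with $f_\pi\to f_\nu$ and $\min\{r_\pi-r_\nu,0\}\to0$ locally uniformly. Since $f_\nu$ is locally Lipschitz, Grönwall's inequality shows that their trajectories from $\Omega$ converge uniformly on bounded time intervals. As $r$ is bounded and $\gamma<1$, the conclusion follows. ∎

**Proof of Theorem 3.2.** Choose $\psi^n=\phi+\theta^n$, $1\le n\le N$, as in Lemma B.3. We claim that, for all large $\beta$, every $x\in\Omega$ satisfies
$$v^{\psi^n,\beta}(x)\ge w(x)-(4+4/\alpha)\varepsilon$$
for all but at most $d$ indices $n$.

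Otherwise, there are $\beta_i\to\infty$ and $x^i\in\Omega$ at which the inequality fails for $d+1$ indices. Along a subsequence, these indices are the same and $x^i\to x\in\Omega$. By Lemma B.3, $x$ is either slow or regular for one of the corresponding families. Lemma B.4 and the continuity of $w$ then give a contradiction.

Fix a large $\beta$ and apply Lemma B.5 to each $\nu^{\psi^n,\beta}$. ∎

### B.3 Proofs in §4 Fundamental Properties

Theorem 4.1 follows from Theorem 3.2 and Lemma 2.4.

**Proof of Theorem 4.2.** By (1), $f_k\ge\lambda/2$ when $x_k\ge2$, and $f_k\le-\lambda/2$ when $x_k\le-2$. Both half-spaces are therefore forward invariant under every policy.

Fix $T>0$. Let $F_n(x)$ be the $n$th coordinate of $\mathbb G^x_{\pi_n}[X_T]$. The map $F=(F_1,\dots,F_d)$ is continuous on the cube $\Omega_d$. Each $F_n$ is positive on the face $x_n=2$ and negative on the face $x_n=-2$. The Poincaré–Miranda theorem states that such a map has a zero $x^T$.

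By invariance, the $n$th coordinate of the $\pi_n$-trajectory from $x^T$ stays in $(-2,2)$ on $[0,T]$. Hence $\alpha v_{\pi_n}(x^T)\le\gamma^T+\varepsilon_0$ for all $n$. Any limit point $x$ of $x^T$ as $T\to\infty$ satisfies the first inequality.

For the second, use the constant action with $u_k=1$ if $x_k\ge0$ and $u_k=-1$ otherwise. Then $y\doteq u_k(X_t)_k$ satisfies $\dot y\ge\lambda(y+1/2)$ and $y(0)\ge0$. So $y\ge3$ for $t\ge(\ln7)/\lambda$, for every $k$. This gives $\alpha v_*(x)\ge7^{-\alpha/\lambda}-\varepsilon_0$. ∎

**Proof of Corollary 4.3.** The regret of any policy lies between $0$ and $\operatorname{osc}r/\alpha$, which gives the upper bound. For the lower bound, apply Theorem 4.2 with $\varepsilon_0=0$ to the $d$ most probable policies. Their total probability is at least $d/N$, and $\operatorname{osc}r=1$. ∎

**Proof of Theorem 4.5.** *Feasibility.* By Lemma 2.4, $w\doteq w_i$ is a subsolution. The function $\mathcal Qw$ is bounded and continuous, and $\mathcal Qw\ge w$.

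Let $(u,t)$ attain the maximum defining $\mathcal Qw(x)$. For $0<s\le t$, splitting the trajectory at time $s$ gives
$$\mathcal Qw(x)\le\mathbb G_u^x\big[\mathfrak R_s+\gamma^s\mathcal Qw(X_s)\big]\le\mathcal S_s\mathcal Qw(x).$$
For $s>t$,
$$\mathcal Qw(x)\le\mathcal S_tw(x)\le\mathcal S_t\mathcal S_{s-t}w(x)=\mathcal S_sw(x)\le\mathcal S_s\mathcal Qw(x).$$
So $\mathcal Qw$ is a subsolution, and Theorem 3.2 with $N=l+1$ supplies the required policies.

*Convergence.* Let $\underline v$ be the constant $\inf r/\alpha$, so that $\underline v\le w_i\le v_*$. The value $\mathcal Q^k\underline v(x)$ is the largest value of $\mathfrak R_t+\gamma^t\underline v$ over action trajectories made of $k$ constant pieces of length at most $\eta$, where $t$ is their total length.

On bounded intervals, step functions are dense in measure among action trajectories. Hence $\mathcal Q^k\underline v$ increases pointwise to $v_*$. The convergence is locally uniform by Dini's theorem.

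Fix $k$ and a compact set $\Omega$. For large $i$, the ball of radius $i$ contains every state reachable from $\Omega$ within time $k\eta$. Applying the improvement inequality $k$ times gives
$$w_{i+k}\ge\mathcal Q^kw_i-\sum_{j=i}^{i+k-1}\varepsilon_j\ge\mathcal Q^k\underline v-\sum_{j=i}^{i+k-1}\varepsilon_j\qquad\text{on }\Omega.$$
Let $i\to\infty$ and then $k\to\infty$. ∎

**Proof of Corollary 4.6.** Take $d(\Omega)+1$ policies from Theorem 4.1 with tolerance $\varepsilon/2$, and let $\pi$ be one of them. For $\varepsilon'>0$, choose a smooth $\bar r$ with $r_\pi-\varepsilon'\le\bar r\le r_\pi$. Put $\underline r\doteq\inf r-\varepsilon'$ and
$$W(x)\doteq\mathbb G_\pi^x\Big[\int_0^T\gamma^t\bar r(X_t)\,dt\Big]+\gamma^T\underline r/\alpha.$$
The flow of $f_\pi$ is $\mathrm C^1$, so $W$ is bounded and $\mathrm C^1$. Differentiating along the flow gives
$$\alpha W(x)-\nabla W(x)f_\pi(x)=\bar r(x)-\gamma^T\,\mathbb G_\pi^x[\bar r(X_T)-\underline r]\le r_\pi(x).$$
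Hence $\alpha W\le H(\cdot,\nabla W)$. Also,
$$0\le v_\pi-W\le(\varepsilon'+\gamma^T\operatorname{osc}r)/\alpha,$$
which is at most $\varepsilon/2$ for suitable $\varepsilon'$ and $T$.

For the last statement, let $W$ be a bounded $\mathrm C^1$ function with $\alpha W\le H(\cdot,\nabla W)$ in the linear problem. There $h$ is affine in $u$. Gluing locally constant near-maximizers by a partition of unity gives a smooth policy $\pi$ with $h(x,\pi(x),\nabla W(x))\ge\alpha W(x)-\alpha\varepsilon$.

Integration yields $v_\pi\ge W-\varepsilon$. Thus $d$ such functions would contradict Theorem 4.2 whenever $2\alpha\varepsilon<7^{-\alpha/\lambda}$. ∎

### B.4 Proofs in §5 Case Studies

**Proof of Corollary 5.1.** The indicator function of an open set is the increasing limit of continuous functions $r^k:\mathcal X\to[0,1]$. By monotone convergence and an exchange of suprema, their optimal VFs $v_*^k$ increase to $v_*$.

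The increasing open sets $\{v_*^k>w\}$ cover $\Omega$. Hence $v_*^k-\varepsilon\ge w$ on $\Omega$ for some $k$ and some $\varepsilon>0$. Apply Theorem 4.1 to $r^k$ and use $r\ge r^k$. ∎

**Proof of Theorem 5.2.** Choose closed balls $B_0\subset B_1\subset B_2$ about the origin, with strictly increasing radii, such that

- $B_2$ lies in the basin of attraction of $\pi_{\mathsf{loc}}$, and $J_{\pi_{\mathsf{loc}}}\le\varepsilon$ on $B_2$;
- the $\pi_{\mathsf{loc}}$-trajectories from $B_0$ stay in $B_1$.

Let $c_0>0$ bound $c$ from below outside $B_0$. Take a smooth $\omega:\mathcal X\to[0,1]$ that is $0$ on $B_1$ and $1$ outside $B_2$. Define
$$\iota(x,u)\doteq\omega(x)u+(1-\omega(x))\pi_{\mathsf{loc}}(x),$$
and put $\tilde f(x,u)\doteq f(x,\iota(x,u))$ and $\tilde c(x,u)\doteq c(x,\iota(x,u))$.

Every trajectory of finite cost reaches $B_2$. Following it until then and using $\pi_{\mathsf{loc}}$ afterwards shows that the optimal cost for $(\tilde f,\tilde c)$ is at most $J_*+\varepsilon$.

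Let $\bar J\doteq\sup_\Omega J_*+2\varepsilon$ and $T>2\bar J/c_0$. Choose $\alpha>0$ with $e^{\alpha T}\le\min\{2,\,1+\varepsilon/\bar J\}$. Multiply $\tilde c$ by a continuous, compactly supported function $\mathcal X\to[0,1]$ that equals $1$ on all states reachable from $\Omega$ within time $T$.

The resulting problem, discounted at rate $\alpha$, satisfies Assumptions 2.1 and 2.2a. Its optimal cost is still at most $J_*+\varepsilon$. Let $\tilde\pi_1,\dots,\tilde\pi_N$ be given by Theorem 4.1, and put $\pi_n(x)\doteq\iota(x,\tilde\pi_n(x))$. Each $\pi_n$ is smooth and equals $\pi_{\mathsf{loc}}$ on $B_1$.

For each $x\in\Omega$ and all but at most $d(\Omega)$ indices $n$,
$$\mathbb G^x_{\pi_n}\Big[\int_0^Tc(X_t,U_t)\,dt\Big]\le e^{\alpha T}\big(J_*(x)+2\varepsilon\big)\le\min\{2\bar J,\ J_*(x)+3\varepsilon\}.$$
Since $2\bar J<c_0T$, the trajectory enters $B_0$ before time $T$. From then on it follows $\pi_{\mathsf{loc}}$, converges to the origin, and incurs cost at most $\varepsilon$. Hence $J_{\pi_n}(x)\le J_*(x)+4\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎
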